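\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\po}{\sqsubseteq}
\newcommand{\upd}{\mathit{update}}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\title{A Shortcut through Constraint Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Apt showed that {\tt AC-3}, {\tt PC-2}, {\tt DAC} and {\tt DPC} are
instances of one generic algorithm, which on a finite partial ordering with a
least element computes the least common fixpoint of finitely many monotonic
and inflationary functions. We give a short, self-contained proof of this
result, with the generic algorithm in the corrected form of Apt's journal
version. One lemma about supports replaces the commutativity and
semi-commutativity arguments for all four algorithms. As in the original,
{\tt AC-3} needs finite domains, {\tt PC-2} needs finite constraints, and both
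path consistency algorithms work on normalized problems.
\end{abstract}

\section{Introduction}

A constraint propagation algorithm simplifies a constraint satisfaction problem
(CSP) by repeatedly discarding values, or pairs of values, that fail some local
test. Its designer has to decide which tests must be repeated after something
has been discarded. The {\tt AC-3} and {\tt PC-2} algorithms of Mackworth
\cite{Mac77} repeat some of them. The {\tt DAC} and {\tt DPC} algorithms of
Dechter and Pearl \cite{DP88} repeat none.

Building on Apt \cite{Apt99a} and Monfroy and R\'ety \cite{MR99}, Apt
\cite{Apt99} gave a common explanation of these choices. His main result has
two parts. The first is the correctness of a generic iteration algorithm,
{\tt GI}. The second is that the four algorithms are instances of {\tt GI}, and
so compute the largest reduction of the given CSP that is locally consistent in
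the relevant sense.

His derivation passes through a stabilization lemma, a theorem on update
functions, functions on compound domains, two commutativity lemmas, two
semi-commutativity lemmas, and a separate correctness proof for the algorithms
that make a single pass. The journal version, Apt \cite{Apt00}, follows the
same plan. Later accounts of the generic algorithm, such as Apt \cite{Apt06},
Brand and Apt \cite{BA05} and Schulte and Stuckey \cite{SS08}, retain its
main ideas.

Here we prove both parts by asking only when one function can \emph{disturb}
another, that is, lead away from its fixpoints. For the generic algorithm it is
enough to look at the last application of each function. The gain in this part
is modest, since the known proof is short already, but the single pass
algorithms now need no correctness proof of their own. The main gain is in the
second part. All four algorithms apply the same kind of function, and one
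lemma, proved by following a single tuple, says when two such functions can
disturb each other. We never compare the compositions $fg$ and $gf$, and we
need no separate proof of idempotence.

The assumptions are those of Apt \cite{Apt99}, with two necessary corrections.
The generic algorithm requires a condition on non-idempotent functions, which
Apt added in \cite{Apt00}, and the assignment printed for {\tt DPC} lacks an
intersection. We justify both corrections where they occur.

Several ingredients are old. That a deleted value supported nothing in its own
constraint is Mackworth's \cite{Mac77} reason for not revisiting the reverse
arc. Related arguments appear in Schulte and Stuckey \cite[Propositions 3.1 and
4.2]{SS08}, and the scheduling rule that our lemma yields is that of the
{\tt GAC3} algorithm, see Bessiere \cite{Bes06}. Dechter and Pearl \cite{DP88}
justify their algorithms by noting that later steps do not undo earlier ones.
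Treating path consistency as hyper-arc consistency of ternary constraints is
familiar from qualitative reasoning, see Brand \cite{Bra04}. Our contribution
is to combine these ideas into one argument for the whole of Apt's result.

The plan is as follows. Section \ref{sec:gi} deals with the generic algorithm
and Section \ref{sec:csp} with the lemma on supports. In Sections
\ref{sec:arc}, \ref{sec:path} and \ref{sec:dir} we read off the specific
algorithms, which completes the proof. Section \ref{sec:comm} shows that Apt's
results on commutativity can be recovered as consequences.

\section{Generic Iteration Algorithms}
\label{sec:gi}

Let $(D,\po)$ be a partial ordering with least element $\bot$, and let $F$ be
a finite family of functions on $D$. Members of $F$ with different names count
as different. A function $f$ is \emph{inflationary} if $d \po f(d)$ for all
$d$, and \emph{monotonic} if $d \po e$ implies $f(d) \po f(e)$.

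\medskip\noindent
{\sc Generic Iteration Algorithm ({\tt GI})}
\begin{tabbing}
\quad \= $d := \bot$; $G := F$; \\
\> {\bf while} $G \neq \emptyset$ {\bf do} \\
\> \qquad choose $g \in G$; $G := G - \{g\}$; \\
\> \qquad $G := G \cup \upd(G,g,d)$; \\
\> \qquad $d := g(d)$ \\
\> {\bf od}
\end{tabbing}
Throughout, the set $\upd(G,g,d) \subseteq F$ is required to
\begin{description}
\item[A.] contain every $f \in F-G$ with $f(d)=d$ and $f(g(d)) \neq g(d)$,
\item[B.] be empty if $g(d)=d$,
\item[C.] contain $g$ if $g(g(d)) \neq g(d)$.
\end{description}

Condition {\bf C} is the one added in Apt \cite{Apt00}. It is vacuous for
idempotent functions, but in general parts (i) and (ii) of the theorem below
fail without it. Indeed, let $F$ consist of the function $d \mapsto
\min(d+1,2)$ on $\{0,1,2\}$. The empty update satisfies {\bf A} and {\bf B},
and the algorithm stops at $1$, which is not a fixpoint.

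\begin{definition}
We say that $g$ \emph{disturbs $f$ at $d$} if
\[
(f = g \mbox{ or } f(d)=d) \quad\mbox{and}\quad f(g(d)) \neq g(d).
\]
We say that $g$ \emph{disturbs} $f$ if this happens at some $d$.
\end{definition}

Together, {\bf A} and {\bf C} say precisely that
\begin{equation}\label{eq:star}
\upd(G,g,d) \mbox{ contains each } f \in (F-G) \cup \{g\}
\mbox{ that $g$ disturbs at $d$.}
\end{equation}

\begin{theorem}[{\tt GI}]\label{thm:gi}
Assume {\bf A}, {\bf B} and {\bf C}.
\begin{enumerate}
\item If an execution of {\tt GI} terminates, its result $d$ is a common
fixpoint of $F$.
\item If moreover the members of $F$ are monotonic, it is the least one.
\item If $D$ is finite and the members of $F$ are inflationary, all executions
terminate.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $f \in F$ and consider the last step at which it is removed from $G$.
It never returns to $G$, so by (\ref{eq:star}) neither this step nor a later
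one disturbs it. Hence $f$ fixes $d$ after this step and from then on.

(ii) The result is $h(\bot)$, where $h$ is the composition of the chosen
functions. For any common fixpoint $e$ we have $h(\bot) \po h(e) = e$.

(iii) The value of $d$ can only grow, so it changes finitely often. After the
last change each step shrinks the finite set $G$, by {\bf B}. \qed
\end{proof}

We shall use the theorem in two ways. Given sets $W(g) \subseteq F$ for $g \in
F$, let ${\tt GI}(W)$ be the above loop with $\upd(G,g,d) := W(g)$ if $g(d)
\neq d$, and $\upd(G,g,d) := \emptyset$ otherwise. Given a listing of $F$, the
\emph{single pass} starts from $\bot$ and applies each function once, in the
listed order.

\begin{note}[Scheduling]\label{note:sched}
\begin{enumerate}
\item If each $W(g)$ contains all members of $F$ that $g$ disturbs, then
${\tt GI}(W)$ is an instance of {\tt GI}.
\item If each function in a listing of $F$ disturbs only later ones, then the
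single pass is a terminating execution of an instance of {\tt GI}.
\end{enumerate}
\end{note}

\begin{proof}
(i) Condition {\bf B} is built in, and (\ref{eq:star}) holds because $g$
disturbs nothing at its own fixpoints.
(ii) Let $W(g)$ consist of the functions listed after $g$, and always choose
the earliest member of $G$. The updates then add nothing new. \qed
\end{proof}

\section{Constraint Satisfaction Problems and Supports}
\label{sec:csp}

A \emph{CSP} $\mathcal P$ has finitely many variables $x$, each with a domain
$D_x$, and a finite family of constraints. A \emph{constraint} $C$ has a set
$s(C)$ of variables and consists of tuples $t=(t_x)_{x \in s(C)}$ with $t_x \in
D_x$. A \emph{solution} gives each variable a value from its domain so that,
for every constraint $C$, the values on $s(C)$ form a tuple of $C$. Two CSPs
are \emph{equivalent} if they have the same solutions.

A \emph{box} $X$ is a choice of subsets $X_x \subseteq D_x$, one for each
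variable. We put $X \po Y$ if $X_x \supseteq Y_x$ for all $x$. Thus $\bot$ is
the box of the original domains, and ``$\po$-least'' means ``largest''. A tuple
or a solution $t$ \emph{lives in} $X$ if $t_x \in X_x$ for each of its
variables $x$. The CSP $\mathcal P[X]$ has the domains $X_x$ and retains in
each constraint the tuples that live in $X$. Its solutions are the solutions of
$\mathcal P$ that live in $X$.

\begin{definition}
An \emph{arc} is a pair $(C,x)$ with $x \in s(C)$. A \emph{$C$-support in $X$}
of a value $a \in X_x$ is a tuple $t \in C$ that lives in $X$ and has $t_x=a$.
We identify the arc $(C,x)$ with the function on boxes that deletes from $X_x$
the values with no $C$-support in $X$. For a set $F$ of arcs, a box is
\emph{$F$-consistent} if it is a common fixpoint of $F$.
\end{definition}

These functions are the projections $\pi_i$ of Apt \cite{Apt99}. They only
delete, so they are inflationary. A support in a box is a support in every
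larger box, so they are monotonic. A solution that lives in a box provides a
support for each of its own values, so they lose no solutions. The following
lemma is the only other fact we need about them.

\begin{lemma}[Support]\label{lem:support}
If $(C',y)$ disturbs $(C,x)$, then $y \in s(C)$, $y \neq x$ and $C' \neq C$.
\end{lemma}

\begin{proof}
Let $g=(C',y)$ disturb $f=(C,x)$ at $X$, and put $Y := g(X)$. Since $f(Y) \neq
Y$, some $a \in Y_x$ has no $C$-support in $Y$. Since $f=g$ or $f(X)=X$, it
does have a $C$-support $t$ in $X$. So $t$ lives in $X$ but not in $Y$. These
boxes differ only at $y$, hence $y \in s(C)$ and $g$ has deleted $t_y$.

Now $y \neq x$, because $t_x=a$ was not deleted. Also $C' \neq C$, because
otherwise $t$ would be a $C'$-support of $t_y$ in $X$. \qed
\end{proof}

Given a set $F$ of arcs and $g=(C',y) \in F$, we accordingly put
\[
N(g) := \{ (C,x) \in F \mid y \in s(C),\ y \neq x,\ C' \neq C \}.
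\]

\begin{corollary}[Propagation]\label{cor:prop}
Let $F$ be a set of arcs of a CSP $\mathcal P$. Consider either
\begin{enumerate}
\item ${\tt GI}(W)$, where $N(g) \subseteq W(g)$ for all $g$ and the domains
are finite, or
\item the single pass along a listing of $F$ in which each $g$ precedes all
members of $N(g)$, the domains being arbitrary.
\end{enumerate}
Each execution is a terminating execution of an instance of {\tt GI}. Its
result $X$ is the largest $F$-consistent box, and $\mathcal P[X]$ is equivalent
to $\mathcal P$.
\end{corollary}

\begin{proof}
By the Support Lemma \ref{lem:support}, $N(g)$ contains every member of $F$
that $g$ disturbs. Apply the Scheduling Note \ref{note:sched} and the {\tt GI}
Theorem \ref{thm:gi}. Equivalence holds because no step loses a solution. \qed
\end{proof}

It remains to compare the schedule of each algorithm with the sets $N(g)$.

\section{The {\tt HYPER-ARC} and {\tt AC-3} Algorithms}
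\label{sec:arc}

A CSP is \emph{hyper-arc consistent} (Mohr and Masini \cite{MM88}) if for each
arc $(C,x)$ every value in the domain of $x$ equals $t_x$ for some $t \in C$.
It is \emph{arc consistent} if this holds for the arcs of its binary
constraints. Let $F$ be the set of all arcs in the first case, and of the arcs
of the binary constraints in the second. In both cases $\mathcal P[X]$ has the
property in question iff $X$ is $F$-consistent.

The algorithms in Apt \cite{Apt99} for these notions are of the form ${\tt
GI}(W)$. When $g=(C',y)$ has changed the domain of $y$, they add the following
arcs from $F$.
\begin{itemize}
\item {\tt HYPER-ARC} adds all $(C,x) \neq g$ with $y \in s(C)$. Its improved
version omits those with $C=C'$ or $x=y$.
\item {\tt AC-3}, for $s(C')=\{y,z\}$, adds all $(C,x)$ with $s(C)=\{x,y\}$ and
$x \neq z$. This assumes at most one constraint on each pair of variables.
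Without that assumption the restriction $x \neq z$ is dropped.
\end{itemize}
(The programs for {\tt AC-3} and {\tt PC-2} in \cite{Apt99} remove $g$ after
the update rather than before it. As $g \notin W(g)$, the effect is the same.)

\begin{theorem}[{\tt HYPER-ARC} and {\tt AC-3}]\label{thm:arc}
Let $\mathcal P$ have finite domains. These algorithms are instances of
{\tt GI} and always terminate. They compute the largest box $X$ for which
$\mathcal P[X]$ is hyper-arc consistent, respectively arc consistent, and
$\mathcal P[X]$ is equivalent to $\mathcal P$.
\end{theorem}

\begin{proof}
The improved {\tt HYPER-ARC} algorithm has $W(g)=N(g)$. So does {\tt AC-3},
since with at most one constraint per pair $x \neq z$ means $C \neq C'$. The
other two versions add supersets of $N(g)$. Apply the Propagation Corollary
\ref{cor:prop}(i). \qed
\end{proof}

\section{The {\tt PATH} and {\tt PC-2} Algorithms}
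\label{sec:path}

A CSP on the variables $1,\ldots,n$ is \emph{normalized} if its constraints are
exactly one binary relation $C_{ij} \subseteq D_i \times D_j$ for each $i<j$.
We write $C_{ji}$ for the transpose of $C_{ij}$, and similarly for other
families of relations. We write $R \cdot S$ for the set of pairs $(a,b)$ such
that $(a,c) \in R$ and $(c,b) \in S$ for some $c$. A normalized CSP is
\emph{path consistent} (Montanari \cite{Mon74}) if $C_{ij} \subseteq C_{ik}
\cdot C_{kj}$ for all distinct $i,j,k$.

From a normalized CSP $\mathcal P$ we form a CSP $\mathcal P^{\triangle}$. Its
variables are the unordered pairs $ij$, with the domains $C_{ij}$ for $i<j$.
For each $i<j<k$ it has one constraint on $ij,ik,jk$, consisting of the tuples
of the form
\[
((a,b),(a,c),(b,c)) \in C_{ij} \times C_{ik} \times C_{jk}.
\]
A box $X$ of $\mathcal P^{\triangle}$ is a family of relations $X_{ij}
\subseteq C_{ij}$. Let $\mathcal P_X$ be $\mathcal P$ with these relations as
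its constraints.

For distinct $i,j,k$, denote by $[ij,k]$ the arc formed by the constraint of
the triangle $\{i,j,k\}$ and the variable $ij$. A support of $(a,b) \in X_{ij}$
amounts to a value $c$ with $(a,c) \in X_{ik}$ and $(c,b) \in X_{kj}$. So this
arc performs the assignment
\begin{equation}\label{eq:path}
X_{ij} := X_{ij} \cap (X_{ik} \cdot X_{kj}).
\end{equation}
In particular, $\mathcal P_X$ is path consistent iff $X$ is fixed by all arcs.
The other triangles containing $ij$ are the $\{i,j,l\}$ with $l \neq k$, so for
any set $F$ of arcs
\begin{equation}\label{eq:N}
N([ij,k]) = F \cap \{\, [il,j],\ [jl,i] \mid l \notin \{i,j,k\} \,\}.
\end{equation}
Finally, a solution $(a_i)$ of $\mathcal P$ gives the solution
$((a_i,a_j))_{i<j}$ of $\mathcal P^{\triangle}$, and the latter lives in $X$
iff the former solves $\mathcal P_X$. Since shrinking the constraints creates
no solutions,
\begin{equation}\label{eq:equiv}
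\mbox{if $\mathcal P^{\triangle}[X]$ is equivalent to $\mathcal P^{\triangle}$,
then $\mathcal P_X$ is equivalent to $\mathcal P$.}
\end{equation}

The algorithms {\tt PC-2} and {\tt PATH} of \cite{Apt99} are of the form ${\tt
GI}(W)$, with all the assignments (\ref{eq:path}) as $F$. When $[ij,k]$ has
changed $X_{ij}$,
\begin{itemize}
\item {\tt PC-2} adds $[il,j]$ and $[jl,i]$ for all $l \notin \{i,j\}$,
\item {\tt PATH} adds these and also $[ij,l]$ for all $l \notin \{i,j,k\}$.
\end{itemize}

\begin{theorem}[{\tt PATH} and {\tt PC-2}]\label{thm:path}
Let $\mathcal P$ be normalized, with finite constraints. Both algorithms are
instances of {\tt GI} and always terminate. They compute the largest $X$ for
which $\mathcal P_X$ is path consistent, and $\mathcal P_X$ is equivalent to
$\mathcal P$.
\end{theorem}

\begin{proof}
By (\ref{eq:N}) both add supersets of $N(g)$. Apply the Propagation Corollary
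\ref{cor:prop}(i) to $\mathcal P^{\triangle}$, whose domains are finite, and
use (\ref{eq:equiv}). \qed
\end{proof}

The proof also shows that {\tt PC-2} may skip the two arcs with $l=k$.

\section{The {\tt DAC} and {\tt DPC} Algorithms}
\label{sec:dir}

Number the variables of $\mathcal P$ as $1,\ldots,n$ along a given linear
ordering. The two notions of Dechter and Pearl \cite{DP88} are obtained by
keeping only some of the arcs. To each arc kept we assign a \emph{level}.

\emph{Directional arc consistency} imposes the condition of Section
\ref{sec:arc} only on the arcs $(C,i)$ with $s(C)=\{i,j\}$ and $i<j$. Such an
arc has level $j$. \emph{Directional path consistency}, for a normalized CSP,
requires $C_{ij} \subseteq C_{ik} \cdot C_{kj}$ only for $i<j<k$. This
corresponds to the arcs $[ij,k]$ of $\mathcal P^{\triangle}$ with $i<j<k$, and
such an arc has level $k$. In each case the notion holds for $\mathcal P[X]$,
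respectively $\mathcal P_X$, iff $X$ is $F$-consistent, where $F$ is the set of
the arcs kept.

The algorithms {\tt DARC} and {\tt DPATH} of \cite{Apt99} make a single pass
over the respective $F$, from the highest level to the lowest, with ties broken
arbitrarily. When there is exactly one constraint $C_{ij}$ on each pair of
variables, they include the following two loops, both started with $X=\bot$.
\begin{tabbing}
\quad \= {\tt DAC}: \quad \= {\bf for} $j := n$ {\bf downto} $2$, {\bf for all}
$i<j$ {\bf do} \\
\> \> \qquad $X_i := \{a \in X_i \mid (a,b) \in C_{ij} \mbox{ for some } b \in
X_j\}$ \\[1mm]
\> {\tt DPC}: \> {\bf for} $k := n$ {\bf downto} $3$, {\bf for all} $i<j<k$
{\bf do} \\
\> \> \qquad $X_{ij} := X_{ij} \cap (X_{ik} \cdot X_{kj})$
\end{tabbing}
The intersection with $X_{ij}$ is missing from the {\tt DPC} loop printed in
\cite{Apt99}, although it is present in the functions defined there. Without it
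an empty constraint could become non-empty, and new solutions could appear.

\begin{theorem}[{\tt DAC} and {\tt DPC}]\label{thm:dir}
Let $\mathcal P$ be a CSP with linearly ordered variables and arbitrary
domains.
\begin{enumerate}
\item {\tt DARC}, and so {\tt DAC}, computes the largest $X$ for which
$\mathcal P[X]$ is directionally arc consistent.
\item If $\mathcal P$ is normalized, then {\tt DPATH}, and so {\tt DPC},
computes the largest $X$ for which $\mathcal P_X$ is directionally path
consistent.
\end{enumerate}
Each is a terminating execution of an instance of {\tt GI}, and the resulting
CSP is equivalent to $\mathcal P$.
\end{theorem}

\begin{proof}
If $g=(C',i)$ has level $j$, then each member of $N(g)$ is an arc $(C,h)$ with
$s(C)=\{h,i\}$ and $h<i$, so its level is $i<j$. If $g=[ij,k]$, then by
(\ref{eq:N}) each member of $N(g)$ has level $i$ or $j$, and both are below
$k$. So in both cases $g$ precedes all members of $N(g)$. Apply the Propagation
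Corollary \ref{cor:prop}(ii), and for (ii) also (\ref{eq:equiv}). \qed
\end{proof}

\section{Commutativity Recovered}
\label{sec:comm}

Nothing above depends on this section. Its purpose is to show that the
auxiliary results of Apt \cite{Apt99} have not been lost. We return to the
setting of Section \ref{sec:gi}, and say that $f$ \emph{semi-commutes with} $g$
if $f(g(d)) \po g(f(d))$ for all $d$. The next observations are standard for
closure operators.

\begin{note}[Commutativity]\label{note:comm}
A function is idempotent iff it does not disturb itself. For $f \neq g$:
\begin{enumerate}
\item If $f$ commutes with $g$, or is inflationary and semi-commutes with $g$,
then $g$ does not disturb $f$.
\item If $f$ and $g$ are monotonic, $f$ is inflationary and idempotent, and $g$
does not disturb $f$, then $f$ semi-commutes with $g$.
\end{enumerate}
\end{note}

\begin{proof}
The first claim restates the definition.
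(i) Let $f(d)=d$. In the first case $f(g(d))=g(f(d))=g(d)$. In the second,
$g(d) \po f(g(d)) \po g(f(d)) = g(d)$.
(ii) The function $f$ fixes $f(d)$, hence also $g(f(d))$. So $f(g(d)) \po
f(g(f(d))) = g(f(d))$. \qed
\end{proof}

By (\ref{eq:star}), one may therefore leave out of an update an idempotent $g$
and any other function that commutes with $g$. This is Apt's Update Theorem.
Next, suppose that in a list of monotonic, inflationary and idempotent
functions each semi-commutes with all later ones. Then each disturbs only later
ones, so the single pass gives their least common fixpoint. This is his Simple
Iteration Lemma.

For compound domains, suppose that $D$ is a product and that each function
reads and writes only a given set of components. If $g(d)$ agrees with $d$ on
the components of $f$, then $g$ does not disturb $f$ at $d$. So the update that
adds all functions with a changed component satisfies {\bf A}, {\bf B} and
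{\bf C}. This is his {\tt CD} algorithm.

Finally, by the Support Lemma \ref{lem:support} and the Commutativity Note
\ref{note:comm}, arcs are idempotent, and two arcs with the same constraint or
the same variable commute. Likewise, in the listings of Section \ref{sec:dir}
each arc semi-commutes with all later ones. Applied to $\mathcal P$ and to
$\mathcal P^{\triangle}$, these statements give his two commutativity lemmas
and his two semi-commutativity lemmas.

\section{Conclusions}

We derived the correctness of the generic algorithm from the last application
of each function, and its four classical instances from one lemma on supports.
That lemma yields a set $N(g)$ of tests that may have to be repeated after $g$.
The algorithms {\tt AC-3} and {\tt PC-2} put this set on their worklist, while
{\tt DAC} and {\tt DPC} order the tests so that it still lies ahead.

The Support Lemma concerns exact projections. For functions that only
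approximate them, such as those that narrow interval bounds, the {\tt GI}
Theorem remains available, but the disturbances have to be determined afresh.
It would be interesting to know for which of these functions an equally simple
description exists.

\end{document}
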